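# One Auxiliary Proposition Eliminates Quantifier Alternation from Safety Hyperproperties in HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bad-prefix automata and self-composition apply to $k$-safety hyperproperties, whose violations involve at most $k$ traces. With quantifier alternation, HyperLTL also expresses safety hyperproperties that are not $k$-safety for any $k$.

We show that one auxiliary proposition closes this gap. Take any HyperLTL formula with $k\ge2$ quantifiers that defines a safety hyperproperty. We compute a regular $k$-safety hyperproperty such that a system satisfies the formula if and only if, after adding a suitable Boolean history variable, it satisfies this $k$-safety hyperproperty and a fixed recurrence condition. The history variable may depend on the system and may use unbounded memory.

The result follows from an exact characterization of the safety closures of HyperLTL formulas with $k\ge2$ universal quantifiers. Up to one unconstrained proposition, they are the safety hyperproperties whose bad prefixes, of all sizes, are recognized by running a counter-free automaton on every $k$-tuple of traces and applying a context-sensitive test to the table of states. The auxiliary proposition cannot be dropped, the number of quantifiers cannot be lowered, and the elimination fails for the first-order logic of hyperproperties.

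**Index Terms.** Hyperproperties, safety, automata, self-composition, preservation theorems.

## I. Introduction

A safety hyperproperty [8] is a requirement on a system whose violations can be seen in finitely many finite executions. If $k$ executions always suffice, it is a $k$-safety hyperproperty. The bound $k$ is what makes the standard methods work. Self-composition [2], [8] runs $k$ copies of the system. The canonical automata of Finkbeiner, Haas, and Torfah [12] read $k$ traces in parallel. The universal fragment of HyperLTL [7] names the traces with $k$ variables.

Some policies have no such bound. Suppose that a secret is split into shares, that one execution announces the number of shares, and that every other execution may release one share. The policy that the shares are never all released is a safety hyperproperty, and its violations can require arbitrarily many executions (compare [8]). As we will see, a version of this policy is expressible in HyperLTL with one quantifier alternation.

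How much of safety in HyperLTL can the universal fragment account for? Beutner et al. [3] showed that a safety hyperproperty with quantifier prefix $\forall^*\exists^*$ has an equivalent universal formula. The policy above shows that this fails for the prefix $\exists\forall^*$. In this paper we treat all prefixes, by allowing the system to carry one additional proposition $g$.

Our main result (Theorem 12) starts from a HyperLTL formula $\varphi$ with $k\ge2$ quantifiers that defines a safety hyperproperty. It produces a formula $\sigma$ with $k$ universal quantifiers and a safety body such that, for every nonempty set of traces $T$,

$$T\models\varphi\quad\Longleftrightarrow\quad\text{some annotation of $T$ with $g$ satisfies }\ \sigma\ \wedge\ \forall\pi.\,\square\lozenge(g_\pi\wedge\bigcirc g_\pi\wedge\bigcirc\bigcirc g_\pi).$$

The annotation can be chosen as a history variable, so that the value of $g$ depends only on the past of the trace. Thus $k$-fold self-composition with a history variable is sound and complete for all safety hyperproperties in HyperLTL. This is a statement about expressiveness and completeness. The history variable that we construct depends on $T$ and is in general not finite-state.

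It may seem that $g$ could simply record witnesses for the existential quantifiers. However, a universal formula cannot check that a recorded witness is a trace of the system. Every subset of a correctly annotated set is correctly annotated, so an annotation can always refer to traces that do not exist. We overcome this by making the traces run a computation for *every* sequence of participants. Four conditions on pairs of traces force one of these computations to involve only traces that exist, and that computation cannot be forged.

The same construction determines what universal formulas can say about finite observations. For LTL, the bad prefixes form a regular language [15]. For hyperproperties, we introduce *profile automata*, which run a finite automaton on all $k$-tuples of observed traces and then test the resulting table. For $k\ge2$, and up to one unconstrained proposition, the safety closures of formulas with $k$ universal quantifiers correspond exactly to counter-free profile automata of arity $k$ with a context-sensitive test (Theorem 11).

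Section II gives the background. Section III introduces profile automata and constructs them from formulas. Section IV shows how their tests can be certified by looking at $k$ traces at a time. Section V proves the main theorems, and Section VI establishes their limits.

## II. Background

### A. Hyperproperties

Let $\mathit{AP}$ be a finite set of propositions and $\Sigma=2^{\mathit{AP}}$. A *trace set* is a nonempty subset of $\Sigma^\omega$. A *hyperproperty* is a set of trace sets. It is *subset-closed* if it is closed under nonempty subsets.

We write $[N]=\{1,\dots,N\}$. The prefix of length $n$ of a trace $t$ is $t[0,n)$, and $T|_n$ is the finite set $\{t[0,n)\mid t\in T\}$. A $k$-tuple of words of equal length is identified with a word over $\Sigma^k$.

### B. Safety

An *observation* of $T$ is a finite set of finite prefixes of traces in $T$. A finite set $U\subseteq\Sigma^*$ is *viable* for a hyperproperty $\mathbf H$ if it is an observation of some $T\in\mathbf H$. Otherwise it is a *bad prefix*. A tuple of words is viable if the set of its components is.

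The *safety closure* $\mathrm{cl}(\mathbf H)$ consists of the trace sets all of whose observations are viable for $\mathbf H$. It contains $\mathbf H$ and has the same viable sets. A *safety hyperproperty* is one that equals its safety closure. Safety hyperproperties are subset-closed. A hyperproperty is *$k$-safety* if every trace set outside it has an observation of at most $k$ words that is a bad prefix.

### C. HyperLTL

A HyperLTL formula has the form $\mathsf Q_1\pi_1\dots\mathsf Q_k\pi_k.\,\psi$. The quantifiers $\mathsf Q_j\in\{\forall,\exists\}$ range over the trace set. The body $\psi$ is an LTL formula over atoms $a_{\pi_j}$ and defines a language $L(\psi)\subseteq(\Sigma^k)^\omega$. We identify a formula with its set of models.

A formula is *universal* if all its quantifiers are universal. It is *universally safe* if, in addition, $L(\psi)$ is a safety language. Universally safe formulas define regular $k$-safety hyperproperties in the sense of [12].

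### D. Annotations

Let $T'$ be a trace set over a finite superset of $\mathit{AP}$. We write $T'{\downarrow}$ for the result of deleting the additional propositions, and call $T'$ an *annotation* of $T'{\downarrow}$. The *projection* of a formula $\chi$ is $\{T'{\downarrow}\mid T'\models\chi\}$.

Fix a proposition $g\notin\mathit{AP}$. For a hyperproperty $\mathbf S$ over $\mathit{AP}$, let $\mathbf S{\uparrow}$ consist of all $T'$ over $\mathit{AP}\cup\{g\}$ with $T'{\downarrow}\in\mathbf S$. This is $\mathbf S$ with $g$ unconstrained.

A *history variable* is a function $h:\Sigma^*\to\{0,1\}$. The annotation $T^h$ puts $g$ at position $n$ of $t\in T$ exactly when $h(t[0,n))=1$.

### E. Automata

An *automaton* $D=(Q,\Sigma^k,q_0,\delta)$ is finite, deterministic, and complete. It is *counter-free* if there is an $m$ with $\delta(q,v^m)=\delta(q,v^{m+1})$ for all states $q$ and words $v$. We use the following classical facts, all of which are effective [11], [17].

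- In a counter-free automaton, the set of words leading to a given state is definable in first-order logic with order.
- LTL and first-order logic define the same languages of infinite words.
- An LTL-definable language $L$ is accepted by a deterministic Muller automaton. Its residuals $w^{-1}L$ are the states of a counter-free automaton, the *residual automaton* of $L$.

### F. Tilings

A language is *context-sensitive* if it is accepted in nondeterministic linear space. A *tiling system* over $Q$ consists of a finite set $\Theta$ of tiles, each labeled with a letter of $Q$, sets $\mathit{Top},\mathit{Bot},\mathit{Left},\mathit{Right}\subseteq\Theta$, and relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$.

A *tiling* for $w\in Q^+$ is a finite matrix of tiles whose first row is labeled $w$, whose four borders lie in the four sets, and whose horizontal and vertical neighbors lie in the two relations. From a linear-space machine for $K\subseteq Q^+$ one can compute a tiling system such that $w\in K$ if and only if $w$ has a tiling [16]. The rows describe the successive steps of an accepting computation.

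## III. Automata for Safety Hyperproperties

### A. Safety beyond $k$-safety

We first formalize the policy from the introduction. Its definition in HyperLTL adapts the idea behind Tait's counterexample to the Łoś–Tarski theorem on finite structures [18].

**Example 1.** Let $\mathit{AP}=\{a,b\}$, $\alpha_n=\emptyset^n\{a\}\emptyset^\omega$, and $\beta_n=\emptyset^n\{b\}\emptyset^\omega$. The trace $\alpha_i$ releases share $i$, and $\beta_n$ announces that there are $n$ shares. For $n\ge1$, let
$$T_n=\{\alpha_0,\dots,\alpha_{n-1},\beta_n\}.$$
A trace is *well-formed* if it is $\emptyset^\omega$, some $\alpha_n$, or some $\beta_n$. This is an LTL property $\mathit{wf}$. Let $\mathbf S_0$ consist of the sets of well-formed traces that contain no $T_n$.

**Theorem 2.** *$\mathbf S_0$ is a safety hyperproperty definable with the prefix $\exists\forall\forall\forall$. It is not $k$-safety for any $k$, and it is not the safety closure of any universal formula over $\mathit{AP}$.*

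*Proof.* A trace that is not well-formed has a finite prefix that shows this. A set of well-formed traces with observation $T_n|_{n+1}$ contains $T_n$. Hence $\mathbf S_0$ is a safety hyperproperty.

Let $\vartheta$ be the formula
$$a_{\pi_0}\wedge\bigcirc\lozenge b_\rho\wedge\big(\lozenge(a_\pi\wedge\bigcirc\bigcirc\lozenge b_\rho)\to\lozenge(a_\pi\wedge\bigcirc a_{\pi'})\big),$$
and let $T$ consist of well-formed traces. If $T\supseteq T_n$, then $T\models\forall\pi\exists\rho\exists\pi_0\exists\pi'.\,\vartheta$, with $\rho=\beta_n$. Conversely, suppose this formula holds. Then $\alpha_0\in T$, and there is a least $n\ge1$ with $\beta_n\in T$. For $\pi=\alpha_i$ with $i+2\le n$, the premise of the implication holds for every admissible $\rho$, so $\alpha_{i+1}\in T$. Thus $T\supseteq T_n$. It follows that $\exists\pi\forall\rho\forall\pi_0\forall\pi'.\,\mathit{wf}(\rho)\wedge\neg\vartheta$ defines $\mathbf S_0$.

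Let $n\ge k$. Every nonempty $X\subseteq T_n$ with at most $k$ traces belongs to $\mathbf S_0$, so $\mathbf S_0$ is not $k$-safety. Suppose that $\mathbf S_0=\mathrm{cl}(\chi)$, where $\chi$ has $k$ universal quantifiers. Each $X|_{n+1}$ is an observation of a model of $\chi$. That model is well-formed and hence contains $X$, so $X\models\chi$. Therefore $T_n\models\chi$, contradicting $T_n\notin\mathbf S_0$. ∎

### B. Profile automata

We keep the automaton over $k$-tuples from [12], but let the verdict depend on the states of all tuples together.

A *profile* of arity $k$ and size $N$ over $Q$ is a map $P:[N]^k\to Q$. We view it as a word of length $N^k$, listed in lexicographic order. For $e:[M]\to[N]$, let
$$(P\circ e)(i_1,\dots,i_k)=P(e(i_1),\dots,e(i_k)).$$
Given an automaton $D$ and a tuple $u=(u_1,\dots,u_N)$ of finite words of equal length, let $P_u(i_1,\dots,i_k)$ be the state that $D$ reaches on $(u_{i_1},\dots,u_{i_k})$. The tuple $u\circ e=(u_{e(1)},\dots,u_{e(M)})$ then has the profile $P_u\circ e$.

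**Definition 3 (Profile automaton).** A *profile automaton* of arity $k$ for $\mathbf H$ is a pair $(D,K)$, where $D$ is an automaton over $\Sigma^k$ and $K$ is a set of profiles, such that for all $N\ge1$ and all $N$-tuples $u$ of finite words of equal length,
$$u\text{ is viable for }\mathbf H\iff P_u\in K.$$
It is *counter-free* if $D$ is, and *context-sensitive* if $K$ is.

In the terminology of [12], a profile automaton is tight and permutation-complete for all numbers of traces at once. It determines a safety hyperproperty $\mathbf S$, because $T\in\mathbf S$ holds exactly when every $T|_n$ is viable.

### C. From formulas to automata

**Theorem 4.** *From a subset-closed HyperLTL formula $\varphi$ with $k$ quantifiers one can compute a counter-free, context-sensitive profile automaton of arity $k$ for $\varphi$, and hence for $\mathrm{cl}(\varphi)$.*

*Proof.* Let $\varphi=\mathsf Q_1\pi_1\dots\mathsf Q_k\pi_k.\,\psi$, and let $D$ be the residual automaton of $L(\psi)$. Its states are languages. Let $K$ contain a profile $P$ of size $N$ if there are $z_1,\dots,z_N\in\Sigma^\omega$ with
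$$\mathsf Q_1i_1\in[N]\ \dots\ \mathsf Q_ki_k\in[N].\quad(z_{i_1},\dots,z_{i_k})\in P(i_1,\dots,i_k).\tag{1}$$
For $P=P_u$, condition (1) says that $\{u_1z_1,\dots,u_Nz_N\}\models\varphi$. Since $\varphi$ is subset-closed, such $z_i$ exist exactly when $u$ is viable.

It remains to accept $K$ in nondeterministic space $O(N^k)$. Fix a deterministic Muller automaton for $L(\psi)$ and, for each residual, a state from which that residual is accepted. Consider the product of $N^k$ copies of this automaton over the alphabet $\Sigma^N$. Copy $(i_1,\dots,i_k)$ reads components $i_1,\dots,i_k$ and starts in the state chosen for $P(i_1,\dots,i_k)$.

The truth of (1) depends only on the set of product states visited infinitely often. Every such set is also realized by a run that repeats a single loop forever. The algorithm guesses such a run letter by letter. It stores the current product state, the product state at the start of the loop, and, for each copy, the set of states seen in the loop. This takes $O(N^k)$ bits. When the loop closes, the algorithm knows which copies accept, and it evaluates (1) with $k$ counters. ∎

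A global test is needed even within the class studied in [12].

**Proposition 5.** *There is a fixed universally safe formula with two quantifiers for which it is PSPACE-complete to decide whether a given set of words of equal length is a bad prefix.*

*Proof.* The upper bound follows from Theorem 4. For the lower bound, take a deterministic linear-space machine that runs forever exactly on the words of a language that is PSPACE-complete under logspace reductions. In the tiling system for its computations, $w=w_1\dots w_m$ is in this language if and only if $w$ has a tiling with infinitely many rows and no bottom border.

Use one proposition for each input letter, one for each tile, and a proposition $\#$. Let $u_i$ be the word of length $m+1$ with $w_i$ at position $i-1$, with $\#$ at position $m$, and with nothing else. The formula requires the following of all $\pi,\pi'$.

- After $\#$, each position of $\pi$ carries exactly one tile, and successive tiles are in $\mathit{Ver}$.
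- If the input letter $q$ occurs on $\pi$, the tile directly after $\#$ is in $\mathit{Top}$ and has label $q$.
- If $\pi$ has an input letter at position $0$, all its tiles are in $\mathit{Left}$. If it has one directly before $\#$, all its tiles are in $\mathit{Right}$.
- If $\pi'$ has an input letter one step after $\pi$ does, simultaneous tiles of $\pi$ and $\pi'$ are in $\mathit{Hor}$.

Every violation of these conditions shows in a finite prefix. In a model, any traces extending $u_1,\dots,u_m$ spell the columns of an infinite tiling for $w$. Conversely, such a tiling yields a model. So $\{u_1,\dots,u_m\}$ is viable exactly when $w$ is in the language, and PSPACE is closed under complement. ∎

If every bad prefix of this formula had a bad subset of bounded size, the problem would be solvable in logarithmic space, contrary to the space hierarchy theorem. In particular, the membership test of [12, Sec. V-A], which examines $k$-tuples only, can miss bad prefixes that have more than $k$ traces.

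## IV. Certifying Profiles

Throughout this section, $k\ge2$ and $K$ is a context-sensitive set of profiles of arity $k$ over $Q$, given by a tiling system. We construct an alphabet $\Gamma$ and first-order definable languages $C_q\subseteq(\Gamma^k)^+$ for $q\in Q$.

A *certificate* for a profile $P$ of size $N$ is a tuple $c_1,\dots,c_N\in\Gamma^+$ of words of equal length such that
$$(c_{i_1},\dots,c_{i_k})\in C_{P(i_1,\dots,i_k)}\qquad\text{for all }i_1,\dots,i_k\in[N].$$

### A. The conditions

A letter of $\Gamma$ has a public and a private part. The public part is either the symbol $\mathsf{call}$, or a tile $\theta$ together with bits $\ell_1,\dots,\ell_k$. The private part consists of bits $s,b_1,\dots,b_k$. We write $b_j^x(p)$ for the bit $b_j$ of the word $x$ at position $p$.

All conditions except the last concern two words $x,y$ of equal length, which may coincide.

**Format.**

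- **(F)** The words $x$ and $y$ have the same public parts. These form a nonempty sequence of *blocks*. A block consists of a nonempty run of symbols $\mathsf{call}$, its *roll call*, followed by a nonempty run of other letters, its *tableau*. In each roll call, the bit $s$ of $x$ is set at most once.

If this bit is set, $x$ is *present* in the block and *answers* at that position. It is *first* or *last* if it answers at the first or last position of the roll call. It is *inner* if it is present and not last. We say that $x$ *precedes* $y$ if $y$ answers exactly one position after $x$. Blocks are numbered consecutively.

**Enumeration.** These conditions describe a depth-first enumeration of sequences of participants.

- **(E1)** If $x\ne y$, they never answer at the same position.
- **(E2)** In some block, $x$ is both first and last.
- **(E3)** Suppose $y$ is inner in block $r+1$. If $y$ is first in block $r$, it is first in block $r+1$. If $x$ precedes $y$ in block $r$, it precedes $y$ in block $r+1$.
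- **(E4)** Suppose $x$ is last in block $r$ and $y$ is not present there. Then there is $r'>r$ such that $x$ is inner in all blocks $r+1,\dots,r'$, and in block $r'$ the word $x$ precedes $y$ and $y$ is last.

**Addressing.** Within a tableau, the present words implement a counter with $k$ digits. The bit $b_j$ marks the current value of digit $j$, and $\ell_j$ says that this value is maximal. Digit $j$ *turns* at position $p$ if $\ell_i(p)=1$ for all $i>j$. We say that $y$ *follows* $x$ if $x$ precedes $y$, or if $x$ is last and $y$ is first. The following hold in every block in which $x$ and $y$ are present, for all $j\in[k]$.

- **(A1)** At the first position of the tableau, $b_j^x=1$ if and only if $x$ is first.
- **(A2)** If $x$ is last, then $\ell_j=b_j^x$ throughout the tableau.
- **(A3)** If $y$ follows $x$ and $p,p+1$ are positions of the tableau, then $b_j^y(p+1)$ equals $b_j^x(p)$ if digit $j$ turns at $p$, and equals $b_j^y(p)$ otherwise.

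**Tiling.** A position of a tableau *ends a row* if all its bits $\ell_j$ are $1$.

- **(T1)** The last position of each tableau ends a row. In each row, the first tile is in $\mathit{Left}$, the last is in $\mathit{Right}$, and neighboring tiles are in $\mathit{Hor}$.

The last condition concerns $k$ words $x_1,\dots,x_k$ and a letter $q\in Q$. Public parts are read from $x_1$.

- **(T2)** Consider any block in which $x_1,\dots,x_k$ are present. Let $p_1<\dots<p_m$ be the positions of its tableau at which $b_j^{x_j}=1$ for all $j$. Then $m\ge1$, the tile at $p_1$ is in $\mathit{Top}$ and has label $q$, the tiles at $p_i$ and $p_{i+1}$ are in $\mathit{Ver}$ for all $i<m$, and the tile at $p_m$ is in $\mathit{Bot}$.

Let $C_q$ consist of the tuples $(x_1,\dots,x_k)$ that satisfy (T2) for $q$ and whose first two components satisfy all other conditions. Since $k\ge2$, every ordered pair of words in a certificate satisfies those other conditions.

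Each $C_q$ is first-order definable. A block or a row can be named by its first position, and every condition only quantifies over positions and compares their order and letters. In particular, $x\ne y$ says that the two words differ at some position.

### B. Completeness

For $M\ge1$, let $a(1),a(2),\dots$ run cyclically through $[M]^k$ in lexicographic order, starting from $(1,\dots,1)$. Consider a block whose roll call has length $M$ and is answered by $d_1,\dots,d_M$ in this order. We number the positions of its tableau from $1$. The intended values of the bits are
$$b_j^{d_i}(p)=1\iff a_j(p)=i,\qquad\qquad\ell_j(p)=1\iff a_j(p)=M.\tag{2}$$

**Lemma 6.** *Let $P$ be a profile of size $N$ with $P\circ e\in K$ for all $M\ge1$ and all injective $e:[M]\to[N]$. Then $P$ has a certificate.*

*Proof.* List all nonempty injective sequences $e$ over $[N]$ in lexicographic order, with each sequence before its extensions. We write one block for each sequence. If $e$ has length $M$, the roll call has length $M$, and $c_{e(i)}$ answers at position $i$. The tableau lists a tiling for $P\circ e$ row by row. The bits are set by (2) with $d_i=c_{e(i)}$, and all remaining private bits are $0$.

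Conditions (F), (E1), and (E2) are immediate. If $e'$ comes directly after $e$, then $e'$ without its last entry is a prefix of $e$. This gives (E3). If $i$ does not occur in $e$, then all sequences after $e$, up to and including $e\cdot i$, properly extend $e$. This gives (E4).

Conditions (A1)–(A3) follow from (2). By (2), the rows have length $M^k$, and the positions selected in (T2) for $(c_{e(i_1)},\dots,c_{e(i_k)})$ form the column with index $(i_1,\dots,i_k)$. Its top tile has the label $P(e(i_1),\dots,e(i_k))$. Hence (T1) and (T2) hold. ∎

### C. Soundness

In an arbitrary certificate, a roll call may contain positions at which nobody answers, and the tableau of such a block proves nothing. The next lemma finds a block without such positions.

**Lemma 7.** *Let $d_1,\dots,d_M$ be distinct words, every ordered pair of which satisfies (F) and (E1)–(E4). Then some block has a roll call of length $M$ in which each $d_i$ answers at position $i$.*

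*Proof.* We show by induction on $m\le M$ that there is such a block for $d_1,\dots,d_m$. For $m=1$, this is (E2).

Let $r$ be such a block for some $m<M$. All positions of its roll call are taken, so by (E1) the word $d_{m+1}$ is not present. Apply (E4) to $x=d_m$ and $y=d_{m+1}$ to obtain $r'$.

We claim that in each of the blocks $r,\dots,r'$, the word $d_i$ answers at position $i$ for all $i\le m$. Suppose this holds in a block $n<r'$. By the choice of $r'$, the word $d_m$ is inner in block $n+1$. If $d_i$ is inner in block $n+1$ and $i>1$, then by (E3) the word $d_{i-1}$ precedes $d_i$ there, so $d_{i-1}$ is inner too. By descending induction, $d_1,\dots,d_m$ are inner in block $n+1$ and answer consecutively. By (E3), $d_1$ is first. This proves the claim.

In block $r'$, the word $d_m$ precedes $d_{m+1}$, and $d_{m+1}$ is last. So $r'$ is the required block for $m+1$. ∎

**Lemma 8.** *If a profile $P$ of size $N$ has a certificate, then $P=P'\circ f$ for some $P'\in K$ of size $M$ and some surjection $f:[N]\to[M]$.*

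*Proof.* Let $d_1,\dots,d_M$ be the distinct words of the certificate, and define $f$ by $c_i=d_{f(i)}$. Consider the block given by Lemma 7.

In this block, (2) holds by induction on $p$. Its first part holds at $p=1$ by (A1). Whenever the first part holds at $p$, the second follows from (A2) for $d_M$. The digits that turn at $p$ are then exactly those that advance cyclically in the step from $a(p)$ to $a(p+1)$. Each $d_i$ follows its cyclic predecessor, so (A3) gives the first part at $p+1$.

By (2) and (T1), the tableau is a matrix with $M^k$ columns that satisfies the horizontal, left, and right constraints. For $i_1,\dots,i_k\in[N]$, condition (T2) for $(c_{i_1},\dots,c_{i_k})$ concerns the column with index $(f(i_1),\dots,f(i_k))$. It says that this column satisfies the vertical, top, and bottom constraints, and that its top label is $P(i_1,\dots,i_k)$.

Since $f$ is surjective, this covers all columns. The matrix is therefore a tiling. Its first row spells a profile $P'\in K$ with $P=P'\circ f$. ∎

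**Lemma 9.** *Let $(D,K)$ be a profile automaton for $\mathbf S$. A tuple $u$ of words of equal length is viable for $\mathbf S$ if and only if $P_u$ has a certificate.*

*Proof.* If $u$ is viable, so is every $u\circ e$, and Lemma 6 applies.

Conversely, let $P_u=P'\circ f$ as in Lemma 8, and choose $e$ with $f\circ e=\mathrm{id}$. The tuple $u\circ e$ has the profile $P'\in K$ and is therefore viable. The tuple $u\circ e\circ f$ has the same set of components, so it is viable too. Its profile is $P'\circ f=P_u$. Hence $P_u\in K$, and $u$ is viable. ∎

## V. Universal Formulas for Safety Hyperproperties

### A. From automata to formulas

Let $(D,K)$ be a counter-free, context-sensitive profile automaton of arity $k\ge2$ for a safety hyperproperty $\mathbf S$. We use $g$ to write an infinite sequence of certificates. Each certifies the profile reached at the moment when it starts.

Identify $\Gamma$ with $[m]$, and encode the letter $i$ by $110\,(00)^{i-1}\,10\,(00)^{m-i}$. For $c\in\Gamma^+$, let $\hat c$ be $1110$ followed by the codes of the letters of $c$. In a concatenation of words $\hat c$, the factor $111$ starts exactly where these words start. Let
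$$W_q=\{(\hat c_1,\dots,\hat c_k)\mid(c_1,\dots,c_k)\in C_q\}.$$
The codes have a fixed length and start at the maximal runs of exactly two $1$s. So correct encoding is a first-order condition, and relativizing the definition of $C_q$ to the starts of codes gives a first-order definition of $W_q$.

A *cut* of a trace is a position $n$ such that $g$ holds at $n$, $n+1$, and $n+2$. A *round* of a tuple $(t_1,\dots,t_k)$ is an interval $[n,n')$ between consecutive cuts of $t_1$. Let $q$ be the state that $D$ reaches on the first $n$ positions of the tuple, ignoring $g$. The round is *valid* if the values of $g$ on $[n,n')$ form a word in $W_q$.

Since $D$ is counter-free, validity is first-order definable. We can therefore compute HyperLTL formulas with the following meanings:
$$\begin{aligned}
\sigma&=\forall\pi_1\dots\forall\pi_k.\ \text{every round is valid},\\
\lambda&=\forall\pi.\ \square\lozenge(g_\pi\wedge\bigcirc g_\pi\wedge\bigcirc\bigcirc g_\pi),\\
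\chi&=\forall\pi_1\dots\forall\pi_k.\ \text{$\pi_1$ has infinitely many cuts, and all but finitely many rounds are valid}.
\end{aligned}$$
An invalid round shows in a finite prefix, so $\sigma$ is universally safe. Also, $\sigma\wedge\lambda$ implies $\chi$.

**Lemma 10.**

1. *If $T'\models\chi$, then $T'{\downarrow}\in\mathbf S$.*
2. *If $T\in\mathbf S$, then $T^h\models\sigma\wedge\lambda$ for some history variable $h$. If the map $n\mapsto T|_n$ is computable, $h$ can be chosen computable.*
3. *$\mathrm{cl}(\chi)=\mathbf S{\uparrow}$.*

*Proof.* (1) Let $t_1,\dots,t_N\in T'$. From some cut of $t_1$ on, all rounds of $(t_1,t_i,\dots,t_i)$ are valid. From there on, the values of $g$ on $t_i$ are a concatenation of words $\hat c$ that start at the cuts of $t_1$. So the cuts of $t_1,\dots,t_N$ eventually coincide.

There are only $N^k$ tuples over these traces. Hence there are arbitrarily late intervals $[n,n')$ that are valid rounds of all of them. Decoding such an interval gives a certificate for $P_u$, where $u_i$ is $t_i[0,n)$ without $g$. By Lemma 9, $u$ is viable. Thus every observation of $T'{\downarrow}$ is viable. Since $\mathbf S$ is a safety hyperproperty, $T'{\downarrow}\in\mathbf S$.

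(2) We describe the construction for an arbitrary starting position $n_0$. Given $n_r$, enumerate the finite set $T|_{n_r}$ as $u=(u_1,\dots,u_N)$. This tuple is viable, so by Lemma 9 its profile has a certificate $c_1,\dots,c_N$. Put $n_{r+1}=n_r+|\hat c_1|$. On every trace that extends $u_i$, let $g$ spell $\hat c_i$ on $[n_r,n_{r+1})$.

From $n_0$ on, the cuts of every trace are exactly the positions $n_r$. By the definition of a certificate, every $[n_r,n_{r+1})$ is a valid round of every $k$-tuple. With $n_0=0$, the annotation satisfies $\sigma\wedge\lambda$.

The value of $g$ at a position $n\in[n_r,n_{r+1})$ of $t$ depends only on $n$ and $t[0,n_r)$, so it is given by a history variable. If the sets $T|_n$ are computable, the certificates can be found by exhaustive search.

(3) The hyperproperty $\mathbf S{\uparrow}$ is a safety hyperproperty, and it contains $\chi$ by (1). Hence it contains $\mathrm{cl}(\chi)$. Conversely, let $T'\in\mathbf S{\uparrow}$ and let $U$ be an observation of $T'$. Choose $n_0$ at least as large as all lengths in $U$. Overwrite $g$ in $T'$ from position $n_0$ on, using the construction in (2) for $T'{\downarrow}$. The result satisfies $\chi$ and still has the observation $U$. So $T'\in\mathrm{cl}(\chi)$. ∎

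### B. The main theorems

**Theorem 11 (Safety closures of universal formulas).** *Let $k\ge2$, and let $\mathbf S$ be a safety hyperproperty. The following are equivalent.*

1. *$\mathbf S{\uparrow}$ is the safety closure of a universal HyperLTL formula with $k$ quantifiers.*
2. *$\mathbf S$ has a counter-free, context-sensitive profile automaton of arity $k$.*

*Both translations are effective.*

*Proof.* Lemma 10(3) shows that (2) implies (1). Conversely, universal formulas are subset-closed, so Theorem 4 gives such a profile automaton for $\mathbf S{\uparrow}$. A tuple of words in which $g$ does not occur is viable for $\mathbf S{\uparrow}$ exactly when it is viable for $\mathbf S$. It therefore suffices to restrict the automaton to the letters without $g$, which preserves counter-freeness. ∎

If the arity is not fixed, "context-sensitive" can be replaced by "decidable in polynomial space". Indeed, adding dummy components to $D$ pads a profile to length $N^{k'}$ for any desired $k'\ge k$.

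**Theorem 12 (Elimination of quantifier alternation).** *Let $\varphi$ be a HyperLTL formula with $k\ge2$ quantifiers that defines a safety hyperproperty. One can compute a universally safe formula $\sigma$ with $k$ quantifiers over $\mathit{AP}\cup\{g\}$ such that, for every trace set $T$, the following are equivalent.*

1. *$T\models\varphi$.*
2. *$T^h\models\sigma\wedge\lambda$ for some history variable $h$.*
3. *Some annotation of $T$ satisfies $\sigma\wedge\lambda$.*

*One can also compute a universal formula $\chi$ with $k$ quantifiers that has exactly the same bad prefixes as $\varphi$ over $\mathit{AP}\cup\{g\}$.*

*Proof.* Since $\varphi$ is subset-closed, Theorem 4 provides a profile automaton. Construct $\sigma$ and $\chi$ from it as above. Then (1) implies (2) by Lemma 10(2), and (2) trivially implies (3). Since $\sigma\wedge\lambda$ implies $\chi$, (3) implies (1) by Lemma 10(1). The last claim is Lemma 10(3). ∎

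The translation does not need to verify that $\varphi$ defines a safety hyperproperty, which is undecidable [12] and even $\Pi^1_1$-hard [3]. This assumption is used only in the proof of correctness.

### C. Finite trace sets

On finite sets of infinite traces, subset closure alone suffices, provided that $g$ may depend on the future.

**Theorem 13.** *A HyperLTL formula with $k\ge2$ quantifiers is subset-closed on finite trace sets if and only if it agrees on them with the projection of a universal formula with $k$ quantifiers over $\mathit{AP}\cup\{g\}$.*

*Proof.* Projections of universal formulas are subset-closed. For the converse, let $\varphi=\mathsf Q_1\pi_1\dots\mathsf Q_k\pi_k.\,\psi$. Apply Section IV to $Q=\{0,1\}$ and the context-sensitive set
$$K=\{P\mid\mathsf Q_1i_1\dots\mathsf Q_ki_k.\ P(i_1,\dots,i_k)=1\}.$$
A finite trace set satisfies $\varphi$ exactly when its table of truth values of $\psi$ lies in $K$.

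The universal formula says that the values of $g$ on $\pi_1,\dots,\pi_k$ begin with a word of $W_q$ followed by $111$ in every component, where $q$ is the truth value of $\psi$. Note that a sequence of bits has at most one prefix of the form $\hat c\,111$.

If $\{t_1,\dots,t_N\}$ satisfies $\varphi$, so do its nonempty subsets, and Lemma 6 gives a certificate for its table. Annotate $t_i$ with $\hat c_i1^\omega$. Conversely, take an annotation of $\{t_1,\dots,t_N\}$ that satisfies the formula, and choose one annotated copy of each $t_i$. These copies spell a certificate for the table $P$. By Lemma 8, $P=P'\circ f$ with $P'\in K$ and $f$ surjective. Duplicating indices does not change the value of the quantified statement, so $P\in K$. ∎

## VI. Limits of the Representation

Theorem 2 shows that the auxiliary proposition is necessary in Theorems 11 and 12. We now show that the number of quantifiers is optimal, and that Theorem 12 does not extend to first-order logic.

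For $N$-tuples $u$ of finite words of equal length and $z$ of traces, write $uz=\{u_iz_i\mid i\in[N]\}$. A *fooling family* for $\mathbf H$ is a family of such pairs $(u^E,z^E)$ with two properties: every $u^Ez^E$ is in $\mathbf H$, and for $E\ne E'$ at least one of $u^Ez^{E'}$ and $u^{E'}z^E$ is not.

**Lemma 14.** *Let $\mathbf H$ be the projection of a universal formula with $r$ quantifiers and any number of auxiliary propositions. Then fooling families of $N$-tuples for $\mathbf H$ have size $2^{O(N^r)}$.*

*Proof.* For each $E$, choose a model that projects to $u^Ez^E$, and in it one annotated copy of each $u^E_iz^E_i$. Consider the profile of the annotated prefixes in the residual automaton of the body. If $E\ne E'$ have the same profile, exchanging their annotated suffixes gives two models. Their projections are $u^Ez^{E'}$ and $u^{E'}z^E$, a contradiction. There are only $2^{O(N^r)}$ profiles. ∎

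The logic $\mathrm{FO}[<,\mathsf E]$ of Finkbeiner and Zimmermann [14], with the equal-level predicate $\mathsf E$, can quantify over traces and positions in any order.

**Theorem 15.**

1. *For each $k\ge2$, some universally safe formula with $k$ quantifiers is not the projection of any universal formula with fewer quantifiers.*
2. *Some safety hyperproperty definable in $\mathrm{FO}[<,\mathsf E]$ is not the projection of any universal formula.*

*Proof.* (1) Consider
$$\forall\pi_1\dots\forall\pi_k.\ \neg\Big(\lozenge\bigwedge_j a^j_{\pi_j}\ \wedge\ \lozenge\bigwedge_j b^j_{\pi_j}\Big).$$
For $E\subseteq[m]^k$, take $N=km$ traces indexed by $(j,i)\in[k]\times[m]$. They have two phases, each with one position for every $v\in[m]^k$, and are empty afterwards. In the first phase, trace $(j,i)$ carries $a^j$ at $v$ if $v_j=i$ and $v\in E$. In the second, it carries $b^j$ at $v$ if $v_j=i$ and $v\notin E$.

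Let $u^E$ be the first phase and $z^E$ the rest. Then $u^Ez^{E'}$ is a model exactly when $E\subseteq E'$. This is a fooling family of size $2^{m^k}$, and Lemma 14 applies.

(2) Let the violating trace sets be those that satisfy
$$\exists\rho\ \exists n,r,r'.\ b_\rho(n)\wedge p_\rho(r)\wedge p'_\rho(r')\wedge\forall i<n\ \exists\pi.\ a_\pi(i)\wedge\big(c_\pi(r)\leftrightarrow c_\pi(r')\big).$$
A violation is witnessed by at most $n+1$ finite prefixes, so this defines a safety hyperproperty.

For $E\subseteq\{0,1\}^n$, start from the $n+1$ traces of $T_n$. After position $n$, use two phases with one position for each $v=(v_0,\dots,v_{n-1})\in\{0,1\}^n$. At both positions for $v$, add $c$ to $\alpha_i$ if $v_i=1$. Add $p$ to $\beta_n$ in the first phase where $v\in E$, and add $p'$ in the second phase where $v\notin E$.

Split the traces between the phases. Again $u^Ez^{E'}$ satisfies the hyperproperty exactly when $E\subseteq E'$. This fooling family has size $2^{2^n}$, which exceeds the bound of Lemma 14 for every number of quantifiers. ∎

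Finally, the class characterized in Theorem 11 is strictly larger than the class of safety hyperproperties in HyperLTL.

**Proposition 16.** *There is a universal formula with two quantifiers whose safety closure is not definable in HyperLTL.*

*Proof.* Write $\gamma_\pi$ for $\lozenge\square c_\pi$, and consider
$$\forall\pi\forall\pi'.\ \big((a_\pi\vee\lozenge b_\pi)\to\gamma_\pi\big)\wedge\big(\lozenge(a_\pi\wedge\bigcirc(a_{\pi'}\vee b_{\pi'}))\to(\gamma_\pi\leftrightarrow\neg\gamma_{\pi'})\big).$$
In a model with observation $T_n|_{n+1}$, the value of $\gamma$ alternates along the extensions of the prefixes of $\alpha_0,\dots,\alpha_{n-1},\beta_n$, and it is true at both ends. So $n$ is even. For even $n$, these values can be realized after any finite prefix. Thus $T_n$ lies in the safety closure exactly when $n$ is even.

A trace of $T_n$ is determined by the position $i\le n$ of its nonempty letter. For every HyperLTL formula $\varphi$, the set $\{n\mid T_n\models\varphi\}$ is therefore first-order definable in $(\mathbb N,<)$. Such a set is finite or cofinite. ∎

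## VII. Related Work

Clarkson and Schneider [8] reduce $k$-safety to ordinary safety by self-composition, and use secret sharing to show that safety goes beyond $k$-safety. Finkbeiner, Haas, and Torfah [12] give canonical automata and a learning algorithm for regular $k$-safety. A passage that is suppressed in the arXiv source of their paper asks for a safety hyperproperty in HyperLTL that is not $k$-safety, and Theorem 2 supplies one.

The closest earlier result is due to Beutner et al. [3, Props. 3.4 and 3.6]. They translate $\forall^*\exists^*$ safety hyperproperties into universally safe formulas by instantiating the existential variables with the universal ones. Theorem 2 shows that no such equivalence holds for $\exists\forall^*$. Theorem 12 covers every prefix, at the price of one proposition and the condition $\lambda$.

In finite model theory, first-order properties preserved under substructures need not be universal [18], and they can require arbitrarily many alternations [10]. Theorems 12 and 13 show that, for traces, an auxiliary proposition restores a universal form.

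History and prophecy variables are standard in verification [1]. For $\forall^*\exists^*$ HyperLTL, existential quantifiers can be replaced by strategies [9], possibly supported by prophecies [4]. In those methods, the witness is a trace of the system by construction. In Theorem 12, nothing is assumed about how the annotation is produced, and the formula $\sigma$ does not depend on the system.

A table with one automaton state per tuple of traces is the data structure of the monitors in [13]. The complexity results of [5] concern the evaluation of a formula on a given log, whereas Proposition 5 concerns the existence of a satisfying continuation. The idea of storing a Turing machine tape on pairs of finite-state agents appears in mediated population protocols, which compute the symmetric predicates in $\mathrm{NSPACE}(n^2)$ [6]. There, all participants of an interaction exist. The enumeration conditions of Section IV make such a simulation sound when the existence of a participant cannot be checked.

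## VIII. Conclusion

Every safety hyperproperty defined by a HyperLTL formula with $k\ge2$ quantifiers reduces to a regular $k$-safety hyperproperty and a fixed recurrence condition, using one history variable. Up to one unconstrained proposition, the bad prefixes of universal formulas are described exactly by counter-free automata with a context-sensitive test.

Two questions remain open. The condition $\lambda$ ensures that every certificate is eventually completed, and we do not know whether it can be removed. Our history variables use unbounded memory, and we do not know whether another choice of $\sigma$ would allow finite-state history variables for all finite-state systems.
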